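\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\law}{\mathcal L}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title{{\sc Continuous-time Prediction from the Entire Past:\\
Polynomial Minimax Rates for Noisy Curves}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time process is cut into segments, $n$ of which are recorded with
Gaussian measurement error, and the next one is to be predicted. The existing
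nonparametric theory conditions on the last segment, assumes a smooth regression
operator and, in infinite dimension, gives rates that are logarithmic in $n$. We
show that the best predictor given the entire record can be learned at a
polynomial rate, with no smoothness assumption on the dynamics. It suffices that
the segments lie in a Besov ball of smoothness $s$ and regenerate at an
exponential rate $\lambda$. This covers every such function of a geometrically
ergodic Markov chain, and every such finitely dependent process. Under classical
regeneration the minimax rate undergoes a transition, located by the Shannon
capacity $\Capa$ of one noisy segment. When $\lambda/\Capa$ is large, the minimax
excess mean squared error is exactly of order $n^{-2s/(2s+1)}$, the rate for
estimating a single curve. When $\lambda/\Capa$ tends to zero, the minimax
exponent is asymptotic to $\lambda/\Capa$. A kernel predictor on wavelet
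coefficients attains these rates, and resampling from its weights gives
prediction regions whose coverage, conditional on the entire record, converges at
a polynomial rate.

\bigskip
{\em Some key words:} {\sc Besov Spaces; Continuous-Time Prediction; Curse of
Dimensionality; Measurement Error; Minimax Rates; Prediction Regions;
Regeneration; Shannon Capacity; Wavelets}
\end{abstract}

\section{{\sc INTRODUCTION}}

Suppose that a real-valued process $X$ has been recorded on $[0,n\delta]$ and that
its course over the next interval of length $\delta$ is wanted. Following Bosq
(2000), one cuts the path into the curves
\[
Z_i(t)=X((i-1)\delta+t),\qquad 0\le t<\delta,
\]
and treats the problem as one-step prediction of a function-valued time series.

Polynomial rates are available when $Z=(Z_i)$ is a linear autoregression (see,
e.g., Bosq, 2000; Mas \& Roche, 2026). Antoniadis, Paparoditis \& Sapatinas (2006)
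dropped linearity. Their predictor averages the successors of those past segments
whose wavelet coefficients resemble the coefficients of $Z_n$, and they obtain
prediction intervals by resampling with the same weights. Their analysis leaves
two difficulties.

The first is {\em resolution}. With $P$ sampling points per segment their rate is
$(\log n/n)^{1/(2+P)}$, and they single out the passage to infinite dimension,
without densities or special structure, as a hard problem. Small-ball methods
permit that passage (Ferraty \& Vieu, 2006), but for classes of curves of finite
smoothness the optimal rates under H\"older conditions on the regression operator
are logarithmic (Mas, 2012; Meister, 2016).

The second is {\em memory}. Their coverage statement conditions on the whole
record, whereas the procedure estimates the law of $Z_{n+1}$ given $Z_n$. The two
laws agree for Markov processes, but measurement error generally destroys the
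Markov property. Conditional laws given the whole past can be estimated in the
weak sense for all stationary ergodic processes, but without a rate (Algoet, 1992;
Morvai, Yakowitz \& Algoet, 1997). Sharp rates are known for hidden Markov models
with finitely many states and for binary renewal processes (Han, Jiang \& Wu,
2024).

We show that both difficulties can be overcome together when the curves are
measured with Gaussian error. The benchmark is the forecaster who sees the same
noisy record and knows the law of the process. We assume that the segments lie in
a Besov ball and that the process starts afresh at unobserved times whose spacings
have exponential tails. Between those times it is arbitrary. The benchmark can
then be approached at a polynomial rate. For classical regeneration we find the
exact minimax rate when regeneration is fast and the first-order minimax exponent
when it is slow. In particular, with $P$ sampling points and a fixed error variance
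per point, the optimal exponent is of order $P^{-1/(2s+1)}$.

That prediction from error-prone covariates is easier than deconvolution was
observed in finite dimension by Carroll, Delaigle \& Hall (2009); for the latent
regression on a functional covariate the known rates are logarithmic (Guha Niyogi
\& Dey, 2026). The closest functional result is that of Delaigle \& Meister (2021).
They estimate the density of independent curves contaminated by Wiener processes at
a polynomial rate, assuming that the covariance decays at a stretched exponential
rate. We need finite smoothness, and blocks of segments whose length grows with $n$.
The main technical step is an entropy bound for Gaussian mixtures over such blocks,
with no logarithmic loss. The passage from entropy to prediction follows Yang \&
Barron (1999) and Han, Jiang \& Wu (2024).

Section 2 describes the observations and the regeneration condition. The predictor
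and its rates are given in Section 3, and prediction regions in Section 4. Section 5
applies the results to particular models, and Section 6 lists what remains open.
The assumptions are collected, and all results are proved, in the Appendix.

\section{{\sc PRELIMINARIES AND NOTATIONS}}

\subsection{Generalities}

We write $|\cdot|$ for the Euclidean norm, $\law$ for a law, $\KL$ for the
Kullback--Leibler divergence and $I$ for mutual information, both in nats. For a
sequence $(Y_i)$ we put $Y_a^b=(Y_a,\ldots,Y_b)$. The process $Z=(Z_i;\,i\in\ZZ)$
is strictly stationary.

\subsection{Wavelet coefficients of noisy segments}

Each segment is identified with its vector of coefficients in an orthonormal
wavelet basis. Level $j=0$ holds one scaling coefficient, and level $j$ holds
$2^{j-1}$ wavelet coefficients for $1\le j\le J$. There are $P=2^J$ coordinates in
all, and $P=\infty$ is allowed. We observe
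\begin{equation}\label{eq:obs}
Y_i=Z_i+\sigma\xi_i,\qquad i=1,\ldots,n,
\end{equation}
where the coordinates of the $\xi_i$ are independent standard normal variables,
independent of $Z$. For $P=\infty$ this is continuous observation in white noise.
If each segment is instead sampled at $P$ equidistant points, with independent
$N(0,\tau^2)$ errors, the discrete wavelet transform divided by $\sqrt P$ gives
(\ref{eq:obs}) with $\sigma=\tau/\sqrt P$.

The segments take values in the Besov ball
\begin{equation}\label{eq:besov}
\Theta=\bigl\{x:\ \|x_j\|_p\le R\,2^{-js'}\ \text{ for every level } j\bigr\},
\qquad s'=s+\tfrac12-\tfrac1p,
\end{equation}
where $x_j$ is the vector of coordinates at level $j$. Values $p<2$ allow
inhomogeneous paths. For sampled curves, see Donoho \& Johnstone (1999) on the
relation between (\ref{eq:besov}) and the space $B^s_{p,\infty}$.

Two numbers measure the information in one observed segment:
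\[
d=(R/\sigma)^{2/(2s+1)},\qquad \Capa=\sup I(U;U+\sigma\xi_1),
\]
the supremum being over all $\Theta$-valued $U$ independent of $\xi_1$. The first is
roughly the number of coefficients that can exceed the noise level, and the second is
the Shannon capacity. If $P\ge d$, the ratio $\Capa/d$ is bounded above and below by
positive constants that depend only on $s$ and $p$ (Lemma~\ref{le:cells}).

\subsection{Regeneration}

Fix $\lambda>0$, $A\ge1$ and an integer $m\ge0$. We suppose that there is an
unobserved $\{0,1\}$-valued process $G$, jointly stationary with $Z$, such that
\begin{gather}
\text{given } G_0=1,\quad (Z_i,G_i)_{i\le0}\ \text{ and }\ (Z_{i+m},G_i)_{i\ge1}
\ \text{ are independent},\label{eq:reg}\\
\PP(G_1=\cdots=G_k=0)\le Ae^{-\lambda k},\qquad k\ge1.\label{eq:tail}
\end{gather}
A time $i$ with $G_i=1$ is called a {\em regeneration}. The case $m=0$ is classical
regeneration: the process consists of independent cycles with an arbitrary common
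law. When $m\ge1$, the $m$ segments after a regeneration may depend on both sides, as
happens when a continuous path has to join the old cycle to the new one. Even when
the cycles have bounded length, $(Y_i)$ is in general not Markov of any order.

\section{{\sc Wavelet-kernel prediction from the entire past}}

\subsection{The predictor}

Let $\mathcal Z$ be the class of $\Theta$-valued processes satisfying
(\ref{eq:reg})--(\ref{eq:tail}), and put $N=n+1$. A {\em dictionary} is a finite list
of paths $z^b=(z^b_1,\ldots,z^b_N)\in\Theta^N$ with probabilities $\omega_b$. Let
$Q_\omega$ be the law of a path drawn from it and observed as in (\ref{eq:obs}). We
fix any dictionary such that
\begin{equation}\label{eq:dict}
\sup_{\mathcal Z}\KL\bigl(\law(Y_1^N)\,\|\,Q_\omega\bigr)\le\Red_N+1,\qquad
\Red_N=\inf_Q\sup_{\mathcal Z}\KL\bigl(\law(Y_1^N)\,\|\,Q\bigr),
\end{equation}
where the infimum is over all laws $Q$. Such a dictionary exists by
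Lemma~\ref{le:red}, and it does not depend on the data.

For each $t=0,\ldots,n$, compare the last $t$ observed segments with the first $t$
segments of each path in the dictionary:
\[
v_{t,b}=\omega_b\exp\Bigl\{-\frac1{2\sigma^2}\sum_{i=1}^t|Y_{n-t+i}-z^b_i|^2\Bigr\},
\qquad w_{t,b}=\frac1N\,\frac{v_{t,b}}{\sum_{b'}v_{t,b'}}.
\]
When $P=\infty$, read $|y-z|^2$ as $|z|^2-2\langle z,y\rangle$. The point prediction
and the predictive distribution are
\begin{equation}\label{eq:pred}
\widehat Z_{n+1}=\sum_{t,b}w_{t,b}\,z^b_{t+1},\qquad
\widehat Q_n=\sum_{t,b}w_{t,b}\,N(z^b_{t+1},\sigma^2I).
\end{equation}
This is a kernel average of the successors of similar paths, with a Gaussian kernel.
It differs from the usual predictor in three ways: the bandwidth stays equal to
$\sigma$, the comparison is with the dictionary, and all memory lengths are averaged.

\subsection{Rates of convergence}

The minimax excess mean squared error, and its exponent, are
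\[
\mathcal R_n=\inf_{\widetilde Z}\sup_{\mathcal Z}
\EE\bigl|\widetilde Z-\EE(Z_{n+1}\mid Y_1^n)\bigr|^2,\qquad
\kappa=\sup\{a:\ \mathcal R_n=O(n^{-a})\},
\]
where $\widetilde Z$ ranges over all functions of $Y_1^n$. The upper bounds are stated
for the stronger risk
\[
\Delta_n=\sup_{\mathcal Z}\EE\,\KL\bigl(\law(Y_{n+1}\mid Y_1^n)\,\|\,\widehat Q_n\bigr).
\]
Throughout, $K$ denotes constants depending only on $(s,p)$, and $K'$ denotes constants
that may also depend on $(R,\sigma,\lambda,A,m)$ but not on $n$ or $P$. By
Lemma~\ref{le:red},
\begin{equation}\label{eq:mse}
\mathcal R_n\le\sup_{\mathcal Z}\EE\bigl|\widehat Z_{n+1}-\EE(Z_{n+1}\mid Y_1^n)\bigr|^2
\le KR^2\Delta_n .
\end{equation}

\begin{theorem}\label{th:poly}
Under Assumptions (A1)--(A3) of the Appendix there is an $a>0$, not depending on $P$,
such that $\Delta_n\le K'n^{-a}$ for all $n\ge1$.
\end{theorem}

\begin{theorem}\label{th:sharp}
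Let Assumptions (A1)--(A3) hold with $m=0$. There is a constant $K_1=K_1(s,p)$ for which
the following statements are true.
\begin{itemize}
\item[(i)] If $\lambda\ge K_1d$, then $\Delta_n\le K'n^{-2s/(2s+1)}$. If also $P=\infty$,
then
\[
\mathcal R_n\asymp n^{-2s/(2s+1)}.
\]
\item[(ii)] For every $\lambda>0$, $\Delta_n=O(n^{-a})$ for each
$a<\{1+1/(2s)+K_1d/\lambda\}^{-1}$. Conversely, if $\lambda<R^2/(2\sigma^2)$, then
\[
\kappa\le\frac{\lambda}{\lambda+\Capa}.
\]
\item[(iii)] For each $\varepsilon\in(0,1)$ there is a $c=c(\varepsilon,s,p)>0$ such that,
whenever $\lambda\le cd$ and $P\ge d$, we have
$\Delta_n=O(n^{-(1-\varepsilon)\lambda/\Capa})$ and
\[
(1-\varepsilon)\frac{\lambda}{\Capa}\le\kappa\le\frac{\lambda}{\Capa}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
{\rm In part (i), learning an arbitrary nonlinear predictor with infinite resolution and
unbounded memory has the same rate as estimating one curve. This applies at every noise
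level if the cycle lengths have all exponential moments. The other parts have a simple
reading. About $e^{k\Capa}$ histories of length $k$ can be told apart through the noise,
and the record contains about $ne^{-\lambda k}$ cycles of that length. Learning stops
where the two numbers meet.}
\end{remark}

\begin{remark}\label{re:mix}
{\rm Polynomial $\alpha$-mixing, the condition used by Antoniadis, Paparoditis \&
Sapatinas (2006), cannot replace (A3). For each $b>0$ there is a constant $B$ such that,
over the stationary $\Theta$-valued processes with mixing coefficients
$\alpha_Z(l)\le Bl^{-b}$, the minimax excess error is at least a constant multiple of
$(\log n)^{-b-2}$ for large $n$. The proof is in the Appendix.}
\end{remark}

\section{{\sc Resampling-based Prediction Regions}}

A pseudo-segment is generated by choosing $z^b_{t+1}$ with probability $w_{t,b}$ and
adding fresh noise of level $\sigma$. Its law, given the data, is $\widehat Q_n$. Let
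$B_n$ be any measurable region computed from $Y_1^n$ that contains the pseudo-segment
with probability $1-\alpha$. It may be an interval at one sampling point, a simultaneous
band, or a region defined through a nonlinear feature such as the height of the peak.

\begin{theorem}\label{th:cover}
Under Assumptions (A1)--(A3), every such region satisfies
\[
\sup_{\mathcal Z}\EE\,\bigl|\PP(Y_{n+1}\in B_n\mid Y_1,\ldots,Y_n)-(1-\alpha)\bigr|
\le\sqrt{\Delta_n/2}.
\]
The right side decreases polynomially in $n$, and it is $O(n^{-s/(2s+1)})$ in the setting
of Theorem~\ref{th:sharp}(i).
\end{theorem}

\section{{\sc Applications}}

\subsection{The number of sampling points}

Take $m=0$, keep $\lambda$, $R$ and the error variance $\tau^2$ per sampling point fixed,
and let $P$ grow. Then $d=(R^2P/\tau^2)^{1/(2s+1)}$, so that $d\to\infty$ and eventually
$d\le P$. Theorem~\ref{th:sharp}(iii) gives
\[
\kappa\sim\frac{\lambda}{\Capa}\asymp P^{-1/(2s+1)},\qquad P\to\infty .
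\]
This is the exact order of the curse of dimensionality in this model. For comparison, the
squared-error exponent of Antoniadis, Paparoditis \& Sapatinas (2006), obtained under
density assumptions and for conditioning on one segment, is $2/(2+P)$.

\subsection{Hidden Markov dynamics}

Let $(S_i)$ be a stationary Markov chain on a Polish space, with kernel $\Pi$, and let
$Z_i=F(S_i)$ for an arbitrary measurable map $F$ into $\Theta$. Nonlinear functional
autoregressions of any order are of this form. If $\Pi(x,\cdot)\ge(1-e^{-\lambda})\nu$ for
all $x$ and some law $\nu$, let $G_i$ indicate that $S_{i+1}$ is drawn from $\nu$. Then (A3)
holds with $m=0$ and $A=1$.

More generally, let the chain be irreducible, aperiodic and geometrically ergodic. It then
has a set on which $\Pi^{m+1}(x,\cdot)\ge c\nu$, for some $m\ge0$ and $c>0$, and towards
which it has geometric drift (Meyn \& Tweedie, 1993, Chapters 5 and 15). The splitting
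construction (Asmussen, 2003, Section VII.3) gives regenerations that satisfy
(\ref{eq:reg}) and whose spacings have an exponential moment. Hence
Theorems~\ref{th:poly} and~\ref{th:cover} apply. The same is true when $Z_i$ is a
$\Theta$-valued functional of the path, over the $i$-th interval, of a continuous-time
Markov process whose $\delta$-skeleton is such a chain.

\subsection{Finitely dependent processes}

If $Z$ is $m$-dependent, take $G_i\equiv1$. Theorems~\ref{th:poly} and~\ref{th:cover} thus
cover all $\Theta$-valued nonlinear moving averages of finite order, invertible or not.

\section{{\sc Conclusions}}

For noisy curves, polynomial rates of nonparametric prediction need neither a smooth
regression operator nor a Markov assumption on the observations. Under classical
regeneration the rate is controlled by the smoothness of the paths and by the ratio of the
regeneration rate to the capacity of a segment.

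Three limitations should be stated. We have not found the exact exponent when $\lambda$ and
$\Capa$ are comparable, or when $m\ge1$. The errors are Gaussian with known variance.
Finally, the dictionary is very large, so the results describe what is statistically
possible and do not supply an efficient algorithm.

\section*{{\sc Appendix}}

\subsubsection*{Main Assumptions}

{\bf Assumption (A1):} $Z$ is strictly stationary with values in the ball
(\ref{eq:besov}), where $1<p\le\infty$ and $s>\max(0,1/p-1/2)$.

\medskip\noindent
{\bf Assumption (A2):} The observations follow (\ref{eq:obs}), with $\sigma$ known and
$0<\sigma\le R$.

\medskip\noindent
{\bf Assumption (A3):} Conditions (\ref{eq:reg})--(\ref{eq:tail}) hold, and the noise is
independent of $(Z,G)$.

\medskip
The inequality $\sigma\le R$ can be met by enlarging the ball, and it gives $d\ge1$. By
rescaling we take $\sigma=1$. By H\"older's inequality, decreasing $p$ with $s$ and $R$
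fixed enlarges $\Theta$. In Lemmas~\ref{le:cover}--\ref{le:ent} we use this inclusion to
assume that $1<p<2$ and $s'>0$. It also shows that $\Theta$ is compact and that
$\bar R=\sup_\Theta|x|\le KR$.

Let $\gamma$ be the standard Gaussian law on the coordinates of $k$ segments, and let
$e_x(y)=\exp(\langle x,y\rangle-|x|^2/2)$ be the density of $N(x,I)$ with respect to
$\gamma$. For a law $\pi$ on $\Theta^k$ put $Q_\pi=\pi*\gamma$. Its density is
$L_\pi=\int e_x\,\pi(dx)$. We have
\begin{equation}\label{eq:basic}
\int e_xe_{x'}\,d\gamma=e^{\langle x,x'\rangle},\qquad
\KL(Q_\pi\|\gamma)\le k\bar R^2/2 .
\end{equation}
Consequently, the mutual information between $k$ observed segments and any other variable,
given a third one, is at most $k\bar R^2/2$, provided that the noise in those segments is
independent of $Z$ and of these two variables jointly.

We use the following known results. Here $\mathcal N(T,\rho)$ is the Euclidean covering
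number, and $w(T)=\EE\sup_{x\in T}\langle x,\xi\rangle$ for a standard normal vector $\xi$.
\begin{itemize}
\item[(F1)] $\rho^2\log\mathcal N(T,\rho)\le Kw(T)^2$ (Sudakov). If $T_1$ and $T_2$ lie in
Euclidean unit balls, then $w(\{f\otimes g:f\in T_1,\,g\in T_2\})\le K\{w(T_1)+w(T_2)\}$
(Chevet). If $f$ is $\ell$-Lipschitz, then
$\log\EE e^{tf(\xi)}\le t\EE f(\xi)+t^2\ell^2/2$. See Ledoux \& Talagrand (1991).
\item[(F2)] The Ornstein--Uhlenbeck operator that sends $e_x$ to $e_{x/\sqrt3}$ is a
contraction from $L^2(\gamma)$ to $L^4(\gamma)$ (Nelson, 1973).
\item[(F3)] If any two rows of a Markov kernel are within total variation distance $\theta$,
then applying the kernel multiplies $\KL$ by at most $\theta$ (Del Moral, Ledoux \& Miclo,
2003).
\item[(F4)] $\Capa=\inf_Q\sup_{x\in\Theta}\KL(N(x,I)\|Q)$. Since $\Theta$ is compact, some
law $\pi^*$ on $\Theta$ attains the capacity, and $Q_{\pi^*}$ attains the infimum
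(Kemperman, 1974).
\end{itemize}

\subsubsection*{Reduction to Redundancy}

The second assertion of the next lemma is the reduction of Han, Jiang \& Wu (2024).

\begin{lemma}\label{le:red}
A dictionary satisfying (\ref{eq:dict}) exists. For any such dictionary,
$\Delta_n\le(\Red_N+K')/N$, and (\ref{eq:mse}) holds.
\end{lemma}

\pf{Proof} The laws on $\Theta^N$ form a weakly compact convex set. By (\ref{eq:basic}),
$\pi\mapsto L_\pi$ is continuous into $L^2(\gamma)$. By Jensen's inequality, $L_\pi$ and
$1/L_\pi$ are bounded in every $L^q(\gamma)$, $q<\infty$. Hence $\KL(Q_\pi\|Q_\nu)$ is
jointly and uniformly continuous, and it is convex in $\nu$. Take a finitely supported
prior on the possible laws $\pi$ of $Z_1^N$, with mean $\bar\pi$. The prior average of
$\KL(Q_\pi\|Q)$ is minimized at $Q=Q_{\bar\pi}$, where it is therefore at most $\Red_N$.
The minimax theorem gives a law $\nu$ with $\sup_\pi\KL(Q_\pi\|Q_\nu)\le\Red_N$. A finitely
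supported law close to $\nu$ satisfies (\ref{eq:dict}).

The law $\widehat Q_n$ is the average over $t$ of the conditional laws, under $Q_\omega$, of
segment $t+1$ given that the first $t$ segments equal $Y_{n-t+1}^n$. By convexity,
stationarity and the chain rule,
\begin{align*}
N\,\EE\,\KL\bigl(\law(Y_{n+1}\mid Y_1^n)\,\|\,\widehat Q_n\bigr)
&\le\sum_{t=0}^nI(Y_{t+1};Y_{-\infty}^0\mid Y_1^t)+\KL\bigl(\law(Y_1^N)\,\|\,Q_\omega\bigr)\\
&\le I(Y_{-\infty}^0;Y_1^\infty)+\Red_N+1 .
\end{align*}
Let $T_0$ be the first regeneration at a positive time. Then $\EE T_0\le K'$, so its entropy
is at most $K'$. Given $T_0$, the observations after time $T_0+m$ are independent of
$Y_{-\infty}^0$. Therefore
$I(Y_{-\infty}^0;Y_1^\infty)\le K'+\EE(T_0+m)\bar R^2/2\le K'$.

Finally, let $\pi$ and $\nu$ be laws on $\Theta$, and let $u$ be a unit vector. The function
$\langle u,y\rangle$ has second moment at most $1+\bar R^2$ under $Q_\pi$ and $Q_\nu$. By the
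Cauchy--Schwarz inequality,
\[
\Bigl(\int\langle u,y\rangle(L_\pi-L_\nu)\,d\gamma\Bigr)^2
\le4(1+\bar R^2)\int(\sqrt{L_\pi}-\sqrt{L_\nu})^2d\gamma\le KR^2\,\KL(Q_\pi\|Q_\nu).
\]
Both $\law(Y_{n+1}\mid Y_1^n)$ and $\widehat Q_n$ have the form $Q_\pi$. Taking the supremum
over $u$ proves (\ref{eq:mse}). \epf

\subsubsection*{Entropy of Noisy Blocks}

Let $H_k(\epsilon)$ be the logarithm of the smallest size of a set of laws $\nu$ on
$\Theta^k$ such that every law $\pi$ on $\Theta^k$ has $\KL(Q_\pi\|Q_\nu)\le\epsilon^2$ for
one of them. Comparing Gaussian mixtures through their moments is standard (see Jia,
Polyanskiy \& Wu, 2023, for references). To avoid logarithmic losses we also use the fact
that moment tensors are averages of tensors of rank one. This is the purpose of the factor
$M_2^{-\chi}$ below. Without that factor, part (ii) is a weak form of the theorem of Sch\"utt
(1984).

\begin{lemma}\label{le:cover}
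Put $\beta_0=(1/p-1/2)^{-1}$.
\begin{itemize}
\item[(i)] For $\vartheta\in(0,1)$ and $B>0$, at most
$\exp(K_\vartheta M^{1-\vartheta}B^\vartheta)$ points $z\in\ZZ^M$ satisfy $\|z\|_p^p\le B$.
\item[(ii)] For each $\beta\in(0,\beta_0)$ there is a $\chi>0$ with the following property.
Let $M_1\ge M_2\ge1$ and $M=M_1M_2$. Let $T$ be the convex hull of the tensors $f\otimes g$,
with $f$ and $g$ in the unit $\ell_p$-balls of $\RR^{M_1}$ and $\RR^{M_2}$. Then, for all
$\rho>0$,
\[
\log\mathcal N(T,\rho)\le K_\beta\,M\,M_2^{-\chi}\,(\rho M^{1/\beta_0})^{-\beta}.
\]
\end{itemize}
\end{lemma}

\pf{Proof} (i) Such points have $\|z\|_1\le B$, so for every $t>0$ their number is at most
$e^{tB}\coth(t/2)^M$. Now $\log\coth(t/2)\le K_\vartheta t^{-\vartheta/(1-\vartheta)}$ for all
$t>0$. Take $t=(M/B)^{1-\vartheta}$.

(ii) The set $T$ lies in the unit $\ell_p$-ball of $\RR^M$. Round every coordinate towards zero
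to a multiple of $\mu$, where $\mu^{2-p}=\rho^2$. The Euclidean error is at most $\rho$. Part
(i), with $B=\mu^{-p}=\rho^{-\beta_0}$, gives
\[
\log\mathcal N(T,\rho)\le K_{\beta'}M(\rho M^{1/\beta_0})^{-\beta'}
\qquad\text{for every }\beta'\in(0,\beta_0).
\]
Let $q=p/(p-1)$. By (F1), $w(T)\le KM_1^{1/q}$, and hence
\[
\log\mathcal N(T,\rho)\le KM_1^{2/q}\rho^{-2}=KM\,M_2^{-2/q}(\rho M^{1/\beta_0})^{-2}.
\]
Write $\beta=(1-\theta)\beta'+2\theta$, with $\theta>0$ so small that $\beta'\in(0,\beta_0)$. The
corresponding geometric mean of the two bounds is the assertion, with $\chi=2\theta/q$. \epf

The condition $s'>0$ says that $1/s<\beta_0$. Fix $\zeta\in(0,1)$ such that
$\beta_\pm=(1\pm\zeta)/s<\beta_0$, and let $\chi$ serve for both $\beta_+$ and $\beta_-$. Then fix
$\eta_0\in(0,s')$ with $4\eta_0(1+\beta_+)\le\chi/2$. All these numbers depend only on $(s,p)$.

Let $j_0=\lfloor\log_2d\rfloor$. {\em Layer} 1 consists of the levels $j\le j_0$, and layer $i\ge2$
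is the level $j_0+i-1$. Write $x_{[i]}$ for the part of $x$ in layer $i$. Let $c(x)$ be obtained
from $x$ by rounding each coordinate of layer $i$ towards zero to a multiple of
\[
\mu_i=2^{-i(s'-\eta_0)}.
\]
The sets on which $c(x)$ is constant are called {\em cells}, and the values $c(x)$ are their centres.

\begin{lemma}\label{le:cells}
Put $D=kd$. The set $\Theta^k$ has at most $e^{KD}$ cells, and their centres lie in $\Theta^k$.
Layer $i$ of the $k$ segments has at most $D2^i$ coordinates, and $u=x-c(x)$ satisfies
\begin{equation}\label{eq:res}
\|u_{[i]}\|_\infty\le\mu_i,\qquad \|u_{[i]}\|_p^p\le KD\,2^{-ips'},\qquad |u|^2\le KD .
\end{equation}
Moreover $\Capa\le Kd$, and $\Capa\ge d/K$ if $P\ge d$.
\end{lemma}

\pf{Proof} It suffices to take $k=1$. Since $R^p=d^{1+ps'}$, level $j$ satisfies
$\|x_j\|_p^p\le d\,(d/2^j)^{ps'}$. Layer 1 has at most $d$ coordinates. No coordinate of $u$ or of
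$c(x)$ is larger in absolute value than that of $x$, and $|u|^2\le\|u\|_p^p$. This gives
(\ref{eq:res}) and $c(x)\in\Theta$.

We count the centres by Lemma~\ref{le:cover}(i). At a level $j\le j_0$, the choice
$\vartheta=1/(2+2ps')$ bounds the logarithm of the count by $K\sqrt{d2^j}$. In a layer $i\ge2$ we
may take $M=\lceil d2^i\rceil$ and $B=Kd2^{-ip\eta_0}$. This gives
$Kd\,2^{i(1-\vartheta-\vartheta p\eta_0)}$, which is summable for $\vartheta$ close to 1. The total is
at most $Kd$.

Let $\pi_0$ be the uniform law on the centres. Then $\KL(N(x,I)\|Q_{\pi_0})\le Kd$ on $\Theta$, so
$\Capa\le Kd$. If $P\ge d$, put independent random signs on the coordinates of level $j_0$, of which
there are at least $d/4$, and zeros elsewhere. This vector lies in $\Theta$ whatever the value of $p$,
and each sign contributes the same positive amount of information. \epf

We shall twice need to round a probability vector $(p_c)$ with $M$ entries. For $0<\epsilon\le1$, take
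$q_c$ proportional to $\lceil Mp_c/\epsilon^2\rceil$. Then $p_c\le(1+\epsilon^2)q_c$, so
\begin{equation}\label{eq:round}
\KL\bigl((p_c)\,\|\,(q_c)\bigr)\le\epsilon^2,\qquad\text{and $(q_c)$ takes at most }
(2+M/\epsilon^2)^M\text{ values}.
\end{equation}

\begin{lemma}\label{le:ent}
There is a constant $K_0=K_0(s,p)$ such that $H_k(\epsilon)\le e^{K_0kd}\,\epsilon^{-1/s}$ for all
$k\ge1$ and $0<\epsilon\le1$.
\end{lemma}

\pf{Proof} Let $\mathcal U$ be the set of vectors satisfying (\ref{eq:res}). For laws $\pi$ and $\nu$
on $\mathcal U$ put
\[
\|\pi-\nu\|_*^2=\iint e^{3\langle u,v\rangle}\,(\pi-\nu)(du)\,(\pi-\nu)(dv).
\]

{\em Step 1: this distance controls the divergence.} By (F2) and (\ref{eq:basic}),
$\|L_\pi-L_\nu\|_{L^4}\le\|\pi-\nu\|_*$. By Jensen's inequality,
$\|1/L_\nu\|_{L^2}\le\sup_{\mathcal U}e^{3|u|^2/2}$. Hence
\begin{equation}\label{eq:klstar}
\KL(Q_\pi\|Q_\nu)\le\int\frac{(L_\pi-L_\nu)^2}{L_\nu}\,d\gamma\le e^{KD}\|\pi-\nu\|_*^2 .
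\end{equation}

{\em Step 2: monomials of a given weight.} If a multi-index $\alpha$ has total degree $n_i$ in layer
$i$, its weight is $\sum_iin_i$. Let $\Phi_h(u)$ be the vector of the monomials
$3^{|\alpha|/2}u^\alpha/\sqrt{\alpha!}$ of weight $h$. We claim that
\begin{equation}\label{eq:phi}
\dim\Phi_h\le e^{KD}2^{(1+\eta_0)h},\qquad
\|\Phi_h(u)\|_p\le e^{KD}2^{-(s'-\eta_0)h}\quad(u\in\mathcal U).
\end{equation}
With $z=2^{-1-\eta_0}$ we have $\sum_hz^h\dim\Phi_h\le\prod_i(1-z^i)^{-D2^i}\le e^{KD}$, which gives
the first bound. The function $F(x)=\sum_{a\ge0}(3^a/a!)^{p/2}x^a$ is at most $1+Kx$ on $[0,1]$. If
$i(l)$ denotes the layer of coordinate $l$, then (\ref{eq:res}) gives
\[
\sum_h2^{hp(s'-\eta_0)}\|\Phi_h(u)\|_p^p=\prod_lF\bigl(|u_l/\mu_{i(l)}|^p\bigr)
\le\exp\Bigl(KD\sum_i2^{-ip\eta_0}\Bigr).
\]
This is the second bound.

{\em Step 3: splitting into two factors.} Expand
\[
e^{3\langle u,v\rangle}=\sum_{\mathbf n}\Psi_{\mathbf n}(u,v),\qquad
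\Psi_{\mathbf n}(u,v)=\prod_i\frac{(3\langle u_{[i]},v_{[i]}\rangle)^{n_i}}{n_i!}.
\]
Each $\Psi_{\mathbf n}$ is a positive semidefinite kernel, and those of weight $h$ add up to
$\langle\Phi_h(u),\Phi_h(v)\rangle$. If $\mathbf n=\mathbf n'+\mathbf n''$, then $\Psi_{\mathbf n}$ is
$\Psi_{\mathbf n'}\Psi_{\mathbf n''}$ multiplied by a number in $(0,1]$.

View $\mathbf n\ne0$ as a partition of its weight $h$, with $n_i$ parts equal to $i$. If one part exceeds
$h/2$, split off that part. Otherwise, collect parts until their sum first reaches $h/4$. The sum is then
below $3h/4$, so the weights of the two groups are within a factor 3 of each other. Different $\mathbf n$
give different pairs $(\mathbf n',\mathbf n'')$, and $\mathbf n=0$ contributes nothing to
$\|\pi-\nu\|_*$. Therefore
\begin{equation}\label{eq:split}
\|\pi-\nu\|_*^2\le\sum_{a>b\ge0}\Bigl|\int\sqrt3\,u_{[a]}\otimes\Phi_b(u)\,d(\pi-\nu)\Bigr|^2
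+\sum_{1\le b\le a\le3b}\Bigl|\int\Phi_a(u)\otimes\Phi_b(u)\,d(\pi-\nu)\Bigr|^2 .
\end{equation}

{\em Step 4: covering the terms.} Let $E=e^{KD}$ with $K$ large enough. By (\ref{eq:res}) and
(\ref{eq:phi}), after padding with zeros, the two factors in a term $(a,b)$ of either sum have dimensions
\[
M_1=\lceil E2^{a+3\eta_0b}\rceil\ \ge\ M_2=\lceil E2^{b+\eta_0b}\rceil .
\]
The product of their $\ell_p$-norms is at most $\Gamma=E^22^{-(a+b)s'+4\eta_0b}$. Thus the integral of
their tensor product against any law on $\mathcal U$ lies in $\Gamma T$, with $T$ as in
Lemma~\ref{le:cover}(ii). We have $2^{a+b}\le M\le4E^22^{a+b+4\eta_0b}$, $M_2\ge2^b$ and
$s'+1/\beta_0=s$. By the choice of $\eta_0$, that lemma gives, for $\beta=\beta_\pm$,
\[
\log\mathcal N(\Gamma T,\rho)\le e^{KD}\,2^{(a+b)(1-s\beta)}\,2^{-\chi b/2}\,\rho^{-\beta}.
\]
Define $h_*$ by $2^{h_*}=\epsilon^{-1/s}$, and put $\zeta_1=\min(\zeta/2,\chi/4)/\beta_+$. Cover the term
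$(a,b)$ at radius
\[
\rho_{a,b}=\epsilon\,2^{-\zeta_1(|a+b-h_*|+b)},
\]
using $\beta_+$ if $a+b>h_*$ and $\beta_-$ otherwise. In both cases
\[
\log\mathcal N(\Gamma T,\rho_{a,b})\le e^{KD}\epsilon^{-1/s}\,2^{-\zeta|a+b-h_*|/2}\,2^{-\chi b/4}.
\]
These bounds add up to at most $e^{KD}\epsilon^{-1/s}$, while $\sum\rho_{a,b}^2\le K\epsilon^2$. By
(\ref{eq:split}), the laws on $\mathcal U$ fall into at most $\exp(e^{KD}\epsilon^{-1/s})$ classes of
$\|\cdot\|_*$-diameter at most $K\epsilon$.

{\em Step 5: assembling the cells.} Apply Step 4 with $e^{-KD}\epsilon$ in place of $\epsilon$, and use
(\ref{eq:klstar}) and the translation invariance of $\KL$. For each cell we obtain
$\exp(e^{KD}\epsilon^{-1/s})$ laws on it that approximate every law on it with divergence at most
$\epsilon^2/2$. Write $\pi=\sum_cp_c\pi_c$, where $\pi_c$ is carried by cell $c$. Approximate each $\pi_c$
by such a law $\nu_c$, round $(p_c)$ by (\ref{eq:round}) with $\epsilon^2/2$ in place of $\epsilon^2$, and
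put $\nu=\sum_cq_c\nu_c$. Then
\[
\KL(Q_\pi\|Q_\nu)\le\KL\bigl((p_c)\,\|\,(q_c)\bigr)+\sum_cp_c\,\KL(Q_{\pi_c}\|Q_{\nu_c})\le\epsilon^2 .
\]
There are at most $e^{KD}$ cells, so the logarithm of the number of possible $\nu$ is at most
$e^{K_0D}\epsilon^{-1/s}$. \epf

The next bound has a worse power of $\epsilon$ but the right growth in $k$. Its second step is the soft
covering argument of Han \& Verd\'u (1993). What matters here is that $B$ does not depend on $d$.

\begin{lemma}\label{le:cap}
Let $P\ge d$ and $\eta>0$. There is a $B=B(\eta,s,p)$ such that, for all $k\ge1$ and $0<\epsilon\le1$,
\[
H_k(\epsilon)\le K'_\eta\,(k/\epsilon)^B\,e^{k(1+\eta)\Capa}.
\]
\end{lemma}

\pf{Proof} {\em Step 1.} We find a law $\bar\pi$ on $\Theta$ and a number $t=t(\eta,s,p)>0$ such that
\begin{equation}\label{eq:renyi}
\int e_x\,(e_x/L_{\bar\pi})^t\,d\gamma\le e^{t(1+\eta)\Capa}\qquad\text{for all }x\in\Theta .
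\end{equation}
Let $\bar\pi=(1-\eta')\pi^*+\eta'\pi_0$, where $0<\eta'\le1/2$, $\pi^*$ is given by (F4), and $\pi_0$ is
uniform on the centres. Write
\[
\frac{L_{\bar\pi}}{e_x}(x+\xi)=\int e_{x'-x}(\xi)\,\bar\pi(dx')=U+V,
\]
where $U$ is the integral over $|x'-x|^2\le bd$, and $b$ is a large constant. The centre of the cell of $x$
contributes to $U$, so $\EE U^{-1}\le e^{Kd}/\eta'$.

Suppose that the cell with centre $c$ contributes $V_c\ne0$ to $V$, and let $v=(c-x)/|c-x|$. For large $b$,
(\ref{eq:res}) shows that $\langle x'-x,v\rangle\ge\sqrt{bd}/2$ throughout that cell. Apply the
Cauchy--Schwarz inequality separately on $\{\langle\xi,v\rangle\ge\sqrt{bd}/4\}$ and on its complement. This
gives $\EE\sqrt{V_c}\le2e^{-bd/64}$, and hence $\EE\sqrt V\le2e^{Kd-bd/64}$. For $b=b(\eta',s,p)$ large enough,
\[
\EE\log(1+V/U)\le4\,\EE(V/U)^{1/4}\le4(\EE\sqrt V)^{1/2}(\EE U^{-1})^{1/4}\le\eta' .
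\]
By (F4), $-\EE\log(U+V)\le\Capa-\log(1-\eta')$. Thus $-\EE\log U\le\Capa+3\eta'$. The function $\log U$ is
$\sqrt{bd}$-Lipschitz in $\xi$. By (F1), the left side of (\ref{eq:renyi}) is at most
\[
\EE U^{-t}\le\exp\{t(\Capa+3\eta')+t^2bd/2\}.
\]
Since $\Capa\ge d/K\ge1/K$, choosing first $\eta'$ and then $t$ small proves (\ref{eq:renyi}).

{\em Step 2.} Let $q$ be the $k$-fold product of $L_{\bar\pi}$. Let $\rho\in(0,1)$ and
$u=k(1+\eta)\Capa+t^{-1}\log(1/\rho)$. By (\ref{eq:renyi}) and Markov's inequality,
$\int e_x1\{e_x>e^uq\}\,d\gamma\le\rho$ for all $x\in\Theta^k$. Let $\pi_M$ be the empirical law of
$M=\lceil e^u\rho^{-2}\rceil$ independent draws from $\pi$. Truncate each $e_x$ at $e^uq$ and bound the variance of
the truncated part. This gives
\[
\EE\|L_{\pi_M}-L_\pi\|_{L^1}\le2\rho+\int\sqrt{e^uqL_\pi/M}\,d\gamma\le3\rho .
\]
Fix a realization that satisfies this bound. Move every segment of every atom to a $\rho/\sqrt k$-net of $\Theta$.
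The resulting law $\nu$ has $\|L_\nu-L_\pi\|_{L^1}\le4\rho$. By truncating the levels and using a grid, the net can
be chosen with logarithmic size at most $K'(k/\rho)^K$. So the logarithm of the number of possible $\nu$ is at most
$K'Mk(k/\rho)^K$.

By convexity, $\int L_\pi^2/L_\nu\,d\gamma$ and $\int L_\nu^2/L_\pi\,d\gamma$ are at most $e^{4k\bar R^2}$. Markov's
inequality then gives $\int(L_\pi+L_\nu)\log^2(L_\pi/L_\nu)\,d\gamma\le K'k^2$. By the Cauchy--Schwarz inequality,
\[
\KL(Q_\pi\|Q_\nu)\le\int(L_\pi-L_\nu)\log\frac{L_\pi}{L_\nu}\,d\gamma\le K'k\sqrt\rho .
\]
Choose $\rho$ so that the right side equals $\epsilon^2$. \epf

\subsubsection*{Loss of Memory}

Let $\widetilde Y_i=(Y_i,G_i)$. We show that this augmented process forgets its past exponentially fast. Contraction
of the divergence was used for strongly mixing hidden chains by Boyen \& Koller (1998), and van Handel (2009) showed,
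without a rate, that nondegenerate noise makes the filter of an ergodic chain stable. Here the contraction comes from
the noise on the $m$ segments that follow a regeneration.

\begin{lemma}\label{le:forget}
There is a $c>0$, not depending on $P$, such that for every process in $\mathcal Z$ and every $r\ge1$,
\[
I_r:=I(\widetilde Y_{r+1};\widetilde Y_{-\infty}^0\mid\widetilde Y_1^r)\le K'e^{-cr}.
\]
\end{lemma}

\pf{Proof} The class $\mathcal Z$ grows with $m$, so we may take $m\ge1$. Condition throughout on a value of $G_1^r$.
For $1\le t\le r$ put
\[
V=\widetilde Y_{-\infty}^0,\qquad F_t=(Z_{t+1}^\infty,G_{r+1}^\infty),\qquad \phi(t)=I(V;F_t\mid Y_1^t).
\]
The pair $(F_{t+1},Y_{t+1})$ is a function of $F_t$ and independent noise, so $\phi$ is nonincreasing. Let $t\le r-m$
be a regeneration. By (\ref{eq:reg}), $I(V;F_{t+m}\mid Y_1^t)=0$. The chain rule then gives
\[
\phi(t+m)\le I(V;Y_{t+1}^{t+m}\mid F_{t+m},Y_1^t).
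\]
The right side is at most $m\bar R^2/2$. Also, the laws $N(x,I)$, $x\in\Theta^m$, are within total variation distance
$\theta<1$ of each other, where $\theta$ depends only on $(m,R,s,p)$. By (F3), the right side is at most
\[
\theta\,I(V;Z_{t+1}^{t+m}\mid F_{t+m},Y_1^t)\le\theta\,\phi(t).
\]
If $[1,r-m]$ contains $\ell$ regenerations, at least $\ell/m$ of them can be chosen at mutual distance at least $m$.
For the given value of $G_1^r$, the information $I(\widetilde Y_{r+1};V\mid Y_1^r)$ is at most $\phi(r)$, and it is also
at most $\log2+\bar R^2/2$. Averaging over $G_1^r$ gives $I_r\le K'\,\EE\,\theta^{\ell/m}$.

By (\ref{eq:reg}), the spacings of the regenerations are independent and identically distributed. By (\ref{eq:tail}) and
stationarity, $\PP(G_0=1)\ge1/K'$. Hence the first positive regeneration time and the spacings all have exponential
moments of order $\lambda/2$ bounded by a constant $A_1=A_1(A,\lambda)$. Markov's inequality gives
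$\PP(\ell<j)\le A_1^je^{-\lambda(r-m)/2}$. Take for $j$ a small multiple of $r$, rounded up. \epf

\subsubsection*{A Family of Difficult Processes}

Let $\mathbf e$ be the unit vector at level 0, so that $\pm R\mathbf e\in\Theta$. Fix integers $k$ and $M$, and a number
$0<\varpi\le1/(k+1)$. A stationary chain $S_i$ on $\{0,\ldots,k+1\}$ moves from 0 to 1 with probability $\varpi$ and
otherwise stays at 0. From 1 it runs through $2,\ldots,k+1$ and returns to 0. Each excursion carries an independent
uniform label $a\in\{1,\ldots,M\}$. Given words $x^a\in\Theta^k$ and signs $v_a=\pm1$, set
\[
Z_i=\begin{cases}-R\mathbf e,&S_i=0,\\ x^a_j,&S_i=j\in\{1,\ldots,k\},\\ v_aR\mathbf e,&S_i=k+1,\end{cases}
\qquad G_i=1\{S_i=0\}.
\]
Each nonzero state has probability between $\varpi/2$ and $\varpi$. The proof below uses random words and threshold
decoding, as in Shannon (1957).

\begin{lemma}\label{le:low}
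Fix $0<\eta<\Capa/3$, let $k$ be sufficiently large, and put $M=\lceil e^{k(\Capa-2\eta)}\rceil$. Suppose that
$\varpi\ge e^{-kR^2/2}$ and $k\le n\le\varpi^{-1}e^{k(\Capa-3\eta)}$. Then every predictor has excess mean squared error
at least $R^2\varpi/(300k)$ for some choice of the words and signs.
\end{lemma}

\pf{Proof} Mutual information is concave in the input law and $\Theta$ is symmetric, so we may take $\pi^*$ symmetric.
Draw the $x^a_j$ independently from $\pi^*$ and the $v_a$ as independent fair signs. Probabilities below include this
randomness. Call the times $n-k+1,\ldots,n$ the window, and put
\[
\imath_a=\sum_{j=1}^k\log\frac{e_{x^a_j}}{L_{\pi^*}}(Y_{n-k+j}),\qquad u=k(\Capa-\eta).
\]
Let $B$ be the event that the level-0 coordinates in the window have a nonnegative sum. Let $B_a$ be the event that $B$
occurs and $a$ is the only label with $\imath_a\ge u$. We test the prediction error against $W=\sum_av_a1_{B_a}$.

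An excursion that meets the window has $2k$ possible starting times. If none meets it, $B$ has probability at most
$e^{-kR^2/2}\le\varpi$. Thus
\begin{equation}\label{eq:l1}
\EE W^2\le\PP(B)\le3k\varpi .
\end{equation}

Let $E_a$ be the event that $S_{n+1}=k+1$, with label $a$. Given $E_a$, the event $B$ has probability $1/2$ by symmetry,
and $\imath_a\ge u$ has probability tending to one by the law of large numbers. For each $b\ne a$, $e^{\imath_b}$ has mean
one, so $\imath_b\ge u$ has probability at most $e^{-u}$. Since $Me^{-u}\to0$, for large $k$ we have
\begin{equation}\label{eq:l2}
\sum_a\PP(B_a\cap E_a)\ge\varpi/5 .
\end{equation}

Let $O_a$ be the event that state $k+1$ occurs with label $a$ at some time in $[1,n]$. Writing $a(t)$ for the label at
time $t$,
\[
\sum_a\PP(B_a\cap O_a)\le\sum_{t=1}^n\PP\bigl(S_t=k+1,\ B,\ \imath_{a(t)}\ge u\bigr).
\]
First let $t\le n-k$, and condition on $S_t=k+1$. The bound (\ref{eq:l1}) on the probability of $B$ still holds. Another
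excursion with label $a(t)$ meets the window with probability at most $2k\varpi/M$. If none does, the word $x^{a(t)}$ is
independent of the observations in the window. The term is therefore at most
$\varpi(3k\varpi e^{-u}+2k\varpi/M)\le5k\varpi^2/M$.

Next let $n-k<t\le n$. At most one other excursion meets the window, and it has label $a(t)$ with probability $1/M$.
Otherwise $Y_{n-k+j}$ involves no letter $x_i^{a(t)}$ with $i\le j$. Integrating out $x_1^{a(t)},x_2^{a(t)},\ldots$ in
turn shows that $e^{\imath_{a(t)}}$ again has mean one. The term is at most $\varpi(e^{-u}+1/M)\le2\varpi/M$. Altogether,
for large $k$,
\begin{equation}\label{eq:l3}
\sum_a\PP(B_a\cap O_a)\le\varpi\,\frac{5kn\varpi+2k}{M}\le7ke^{-k\eta}\varpi\le\varpi/30 .
\end{equation}

Let $\widetilde z$ be the level-0 coordinate of a predictor. We may truncate it to $[-R,R]$. Outside $O_a$, the sign $v_a$
does not enter $Y_1^n$, and it enters $Z_{n+1}$ only on $E_a$. Averaging over $v_a$ and using
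(\ref{eq:l2})--(\ref{eq:l3}),
\[
\EE\bigl[(\langle Z_{n+1},\mathbf e\rangle-\widetilde z)\,W\bigr]
\ge R\sum_a\bigl\{\PP(B_a\cap E_a)-3\,\PP(B_a\cap O_a)\bigr\}\ge R\varpi/10 .
\]
The variable $W$ is a function of $Y_1^n$, the words and the signs. So $Z_{n+1}$ may be replaced on the left by its
conditional expectation given these, which is the target of prediction. By the Cauchy--Schwarz inequality and
(\ref{eq:l1}), the excess error, averaged over words and signs, is at least $(R\varpi/10)^2/(3k\varpi)$. \epf

\subsubsection*{Proofs of the Theorems}

Divergence decreases under marginalization. To bound $\Red_N$ it therefore suffices to approximate the law of
$\widetilde Y_1^N$, although $G$ is not observed. We also use the fact that the uniform mixture of $M$ laws has divergence
at most $\log M$ larger than the best of them.

\pf{Proof of Theorem~\ref{th:poly}} Given each of the $2^{r+1}$ values of $G_1^{r+1}$, the law of $Y_1^{r+1}$ has the form
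$Q_\pi$. By Lemma~\ref{le:ent} and (\ref{eq:round}), there is a family of laws, of logarithmic size at most
$e^{K_2r}\epsilon^{-1/s}$, one of which approximates $\law(\widetilde Y_1^{r+1})$ with divergence at most $2\epsilon^2$.
Here $K_2$ depends only on $(s,p,d)$.

Each member of the family defines a Markov chain of order $r$, through the conditional law of its last component given the
others. Start the chain with $r$ independent fair bits and $r$ segments of pure noise. For the approximating member, each
later step adds at most $I_r+2\epsilon^2$ to the divergence, because a conditional divergence is bounded by the joint one.
By Lemma~\ref{le:forget},
\[
\Red_N\le e^{K_2r}\epsilon^{-1/s}+K'r+N(K'e^{-cr}+2\epsilon^2).
\]
Take $r=\lceil(\log N)/(4K_2)\rceil$ and $\epsilon=N^{-s/4}$. Lemma~\ref{le:red} gives the theorem, with
$a=\min\{1/2,\ s/2,\ c/(4K_2)\}$. \epf

\pf{Proof of Theorem~\ref{th:sharp}} We first approximate the law of $G_1^N$, by the method of types for renewal sequences
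(compare Csisz\'ar \& Shields, 1996). The probability of a string depends only on the positions of its first and last ones
and on the number of spacings of each length. Let $\ell=\lceil2\lambda^{-1}\log N\rceil$. The strings without $\ell$
consecutive zeros thus fall into at most $(N+1)^{\ell+2}$ classes of equiprobable strings. By (\ref{eq:tail}), the other
strings have total probability at most $A/N$. With probability $1/2$, choose a class uniformly and then a string uniformly in
it. With probability $1/2$, choose a string uniformly in $\{0,1\}^N$. The divergence of $\law(G_1^N)$ from this law is at most
$K'\log^2N$.

Given $G_1^N$, the regenerations cut $Z_1^N$ into independent pieces. A complete cycle of length $k$ has a law $\pi_k$ on
$\Theta^k$ that does not depend on its position. The expected number of such cycles is at most
\[
x_k=NAe^{-\lambda(k-1)}.
\]
The incomplete pieces at the two ends have expected total length at most $K'$, and we model them as pure noise. For each $k$
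we have two options. We may model the cycles of length $k$ as pure noise, or we may model them all by one law, chosen
uniformly from the set that defines $H_k(\epsilon)$. By (\ref{eq:basic}),
\begin{equation}\label{eq:main}
\Red_N\le K'\log^2N+\sum_{k\ge1}\min\Bigl\{\tfrac12k\bar R^2x_k,\ \inf_{0<\epsilon\le1}\bigl(H_k(\epsilon)+x_k\epsilon^2\bigr)\Bigr\}.
\end{equation}

(i) Put $K_1=2(2s+1)K_0$. The terms with $x_k<1$ contribute at most $K'\log N$. For $x_k\ge1$, take
$\epsilon^2=x_k^{-2s/(2s+1)}$. By Lemma~\ref{le:ent} and $\lambda\ge K_1d$, these terms contribute at most
\[
\sum_k2e^{K_0kd}x_k^{1/(2s+1)}\le K'N^{1/(2s+1)}\sum_ke^{-K_0kd}.
\]
Lemma~\ref{le:red} gives the upper bound. For the lower bound, $\mathcal Z$ contains the constant processes $Z_i\equiv x$,
$x\in\Theta$, with $G_i\equiv1$. Predicting them is the same as estimating $x$ in white noise of level $n^{-1/2}$. For
$P=\infty$, the minimax risk of that problem is at least a constant multiple of $n^{-2s/(2s+1)}$. Indeed, $\Theta$ contains a
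cube of side $n^{-1/2}$ whose dimension is of order $n^{1/(2s+1)}$ (Donoho \& Johnstone, 1998).

(ii) Fix $a\in(0,1)$ and let $k_*=\lceil a\lambda^{-1}\log N\rceil$. In (\ref{eq:main}), take $\epsilon^2=N^{-a}$ for
$k\le k_*$ and the first option for $k>k_*$. Then
\begin{equation}\label{eq:slow}
\Red_N\le\sum_{k\le k_*}H_k(N^{-a/2})+O(N^{1-a}\log N).
\end{equation}
By Lemma~\ref{le:ent}, the sum is $O(N^{a\{K_0d/\lambda+1/(2s)\}})$. This is $O(N^{1-a})$ for
$a=\{1+1/(2s)+K_0d/\lambda\}^{-1}$, and Lemma~\ref{le:red} gives the first assertion.

For the second, apply Lemma~\ref{le:low} with
\[
k=\Bigl\lceil\frac{\log n}{\lambda+\Capa-3\eta}\Bigr\rceil,\qquad \varpi=\frac{e^{-\lambda(k+1)}}{k+1}.
\]
Its conditions hold for large $n$, since $\lambda<R^2/2$. The processes satisfy (\ref{eq:reg}) with $m=0$. The probability of
$l$ consecutive times without regeneration is at most $(k+1)\varpi\le e^{-\lambda l}$ if $l\le k+1$, and it is zero otherwise.
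So the processes belong to $\mathcal Z$, and
\[
\mathcal R_n\ge n^{-\lambda/(\lambda+\Capa-3\eta)-o(1)} .
\]
Now let $\eta\downarrow0$.

(iii) Use Lemma~\ref{le:cap} in (\ref{eq:slow}), with $\eta=\varepsilon/2$. Up to a power of $\log N$, the sum is at most
$N^{a\{B/2+(1+\eta)\Capa/\lambda\}}$. Hence $\Delta_n=O(n^{-a})$ for every
\[
a<\{1+B/2+(1+\eta)\Capa/\lambda\}^{-1}.
\]
Here $B$ depends only on $(\varepsilon,s,p)$, and $\Capa/\lambda\ge1/(Kc)$ by Lemma~\ref{le:cells}. For small $c$ the right side
therefore exceeds $(1-\varepsilon)\lambda/\Capa$. If also $c<1/2$, then $\lambda<d/2\le R^2/2$, and the upper bound on $\kappa$
follows from (ii). \epf

\pf{Proof of Remark~\ref{re:mix}} Apply Lemma~\ref{le:low} with $k=\lceil\log n/(\Capa-3\eta)\rceil$ and $\varpi=k^{-b-1}$. This
gives the stated lower bound, and it remains to check the mixing rate. The process $Z$ is a function of the Markov chain formed by
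the state and the current label. At two given times this chain is in state 0 with probability at least $1-2(k+1)\varpi$, so
$\alpha_Z(l)=O(k^{-b})$ uniformly in $l\ge1$. From any state, the chain is in state 0 after $k+2$ steps with probability at least
$1-(k+2)\varpi$. Hence $\alpha_Z(l)\le(2k^{-b})^{\lfloor l/(k+2)\rfloor}$. For large $k$, the two bounds give
$\alpha_Z(l)\le Bl^{-b}$ with $B$ depending only on $b$. \epf

\pf{Proof of Theorem~\ref{th:cover}} Given $Y_1^n$, the coverage error is at most the total variation distance between
$\law(Y_{n+1}\mid Y_1^n)$ and $\widehat Q_n$. The inequalities of Pinsker and Jensen give the bound, and the rates follow from
Theorems~\ref{th:poly} and~\ref{th:sharp}. \epf

\section*{{\sc References}}
{\small\parindent=0pt\parskip=3pt

Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. {\em Ann. Probab.}, 20.

Antoniadis, A., Paparoditis, E. \& Sapatinas, T. (2006). A functional wavelet-kernel approach for time series prediction.
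{\em J. R. Statist. Soc. B}, 68. Preprint version: arXiv:math/0505172.

Asmussen, S. (2003). {\em Applied Probability and Queues}, 2nd ed. Springer.

Bosq, D. (2000). {\em Linear Processes in Function Spaces}. Springer.

Boyen, X. \& Koller, D. (1998). Tractable inference for complex stochastic processes. {\em Proc. UAI}.

Carroll, R.J., Delaigle, A. \& Hall, P. (2009). Nonparametric prediction in measurement error models.
{\em J. Amer. Statist. Assoc.}, 104.

Csisz\'ar, I. \& Shields, P.C. (1996). Redundancy rates for renewal and other processes. {\em IEEE Trans. Inform. Theory}, 42.

Delaigle, A. \& Meister, A. (2021). Nonparametric density estimation for intentionally corrupted functional data.
{\em Statist. Sinica}, 31. arXiv:1912.07879.

Del Moral, P., Ledoux, M. \& Miclo, L. (2003). On contraction properties of Markov kernels.
{\em Probab. Theory Related Fields}, 126.

Donoho, D.L. \& Johnstone, I.M. (1998). Minimax estimation via wavelet shrinkage. {\em Ann. Statist.}, 26.

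Donoho, D.L. \& Johnstone, I.M. (1999). Asymptotic minimaxity of wavelet estimators with sampled data. {\em Statist. Sinica}, 9.

Ferraty, F. \& Vieu, P. (2006). {\em Nonparametric Functional Data Analysis}. Springer.

Guha Niyogi, P. \& Dey, P. (2026). Nonparametric regression with measurement error in Banach spaces. arXiv:2609.14844.

Han, T.S. \& Verd\'u, S. (1993). Approximation theory of output statistics. {\em IEEE Trans. Inform. Theory}, 39.

Han, Y., Jiang, T. \& Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden
Markov and renewal processes. {\em Proc. COLT}.

Jia, Z., Polyanskiy, Y. \& Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures.
{\em Proc. COLT}. arXiv:2306.12308.

Kemperman, J.H.B. (1974). On the Shannon capacity of an arbitrary channel. {\em Indag. Math.}

Ledoux, M. \& Talagrand, M. (1991). {\em Probability in Banach Spaces}. Springer.

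Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities.
{\em Electron. J. Statist.}, 6.

Mas, A. \& Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Meister, A. (2016). Optimal classification and nonparametric regression for functional data. {\em Bernoulli}, 22.

Meyn, S.P. \& Tweedie, R.L. (1993). {\em Markov Chains and Stochastic Stability}. Springer.

Morvai, G., Yakowitz, S. \& Algoet, P. (1997). Weakly convergent nonparametric forecasting of stationary time series.
{\em IEEE Trans. Inform. Theory}, 43.

Nelson, E. (1973). The free Markoff field. {\em J. Funct. Anal.}, 12.

Sch\"utt, C. (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. {\em J. Approx. Theory}, 40.

Shannon, C.E. (1957). Certain results in coding theory for noisy channels. {\em Inform. Control}, 1.

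van Handel, R. (2009). The stability of conditional Markov processes and Markov chains in random environments.
{\em Ann. Probab.}, 37.

Yang, Y. \& Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. {\em Ann. Statist.}, 27.

}
\end{document}
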